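\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\fn}{\mathfrak n}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\tp}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Almost all products are forbidden in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A word is forbidden in dimension $d$ if it does not encode the unique spectrum maximizing product of any tuple of $d\times d$ matrices. Vladimirov found a forbidden word for pairs of real $2\times 2$ matrices and conjectured that almost all long binary words are forbidden in dimension two. We prove this density conjecture in every fixed dimension $d$ and for every fixed number $m\ge2$ of matrices, real or complex. For large $n$, the fraction of words of length $n$ that are not forbidden is at most $\exp(-n^c)$, where $c=c(d,m)>0$. The reason is that a typical long word can attain the joint spectral radius only together with a whole free semigroup of words.
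\end{abstract}

\maketitle

\section{Joint spectral radius}

Let $\bA=(A_1,\dots,A_m)$, $m\ge 2$, be a tuple of real or complex $d\times d$ matrices. A word $z=i_1\dots i_t$ in the alphabet $\{1,\dots,m\}$ has length $|z|=t$ and encodes the product $P(z)=A_{i_1}\cdots A_{i_t}$. The empty word encodes the identity. The \emph{joint spectral radius} (JSR) of the tuple is
$$
\rho(\bA)=\lim_{t\to\infty}\max_{|z|=t}\|P(z)\|^{1/t}=\sup_{|z|\ge1}\rho(P(z))^{1/|z|},
$$
see \cite{RS,BW,Ju}. We call a nonempty word \emph{maximizing} if it attains the supremum. A maximizing word that is primitive, that is, not a power of a shorter word, is a \emph{spectrum maximizing product} (SMP).

Two words are \emph{isospectral} in dimension $d$ if their products have the same spectrum for all tuples. Cyclic shifts are isospectral, and there are further examples for $d=2$ \cite{BL}. Scalar matrices show that isospectral words have equal lengths. Following \cite{Vl}, we call an SMP \emph{unique} if all SMPs of the tuple are isospectral to it.

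\section{Forbidden words}

We say that a word is \emph{forbidden in dimension $d$} if it is not a unique SMP of any tuple of complex $d\times d$ matrices. Such a word is also forbidden for real matrices.

Every primitive word is a unique SMP in a sufficiently large dimension \cite[Note 1.6]{La}. Laskawiec \cite{La} asked which words occur for pairs of real $2\times2$ matrices and described them in several regions of the space of pairs. Vladimirov \cite{Vl} proved that $11212122$ never occurs for such pairs. He conjectured that the fraction of forbidden binary words in dimension two tends to $1$ as the length grows. His experiments with $3\times3$ matrices and words of length up to $16$ produced no candidate for a forbidden word. We know of no published proof that any primitive word is forbidden for complex $2\times2$ matrices or in a dimension $d\ge3$.

\begin{thm}\label{T1}
For all $d\ge1$ and $m\ge2$ there is $c>0$ such that, for all sufficiently large $n$, all but at most $m^n\exp(-n^c)$ words $w$ of length $n$ have the following property. Whenever $w$ is maximizing for a tuple of $m$ complex $d\times d$ matrices, there is a word $w'\ne w$ of length $n$ such that every nonempty concatenation of copies of $w$ and $w'$ is maximizing for this tuple. Moreover, $w'$ differs from $w$ only in a factor of length at most $\log n$.
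\end{thm}

\begin{cor}
For fixed $d$ and $m$ and large $n$, the fraction of words of length $n$ that are forbidden in dimension $d$ is at least $1-\exp(-n^c)$.
\end{cor}

\begin{proof}
If $w$ is as in the theorem and is an SMP, then the primitive root of $ww'$ is an SMP too. Its length is not $n$, since $w'\neq w$. So it is not isospectral to $w$.
\end{proof}

Related results are known for a fixed tuple. Breuillard and Sert \cite[Theorem 1.9]{BS} proved that the Lyapunov vector of a Zariski dense random walk on a reductive group lies in the relative interior of the joint spectrum. Bochi and Rams \cite{BR} proved that optimizing measures have zero entropy for $2\times2$ matrices under domination and nonoverlapping conditions. In Theorem \ref{T1} the tuple is chosen after the word. Its entries can encode the whole word, and it can be singular or arbitrarily close to a tuple for which all words tie.

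The proof goes as follows. On a suitable time scale the products nearly preserve volume in $r$ directions and contract the others. This reduces $P(w)$ to an $r\times r$ matrix $G$. We find two words $u,u'$ of logarithmic length whose products are very close. Switching between them multiplies the reduced product by a matrix $e^Z$, where $Z$ belongs to a certain Lie algebra $\fn$. In a typical word the available switches push in every direction of $\fn$. By choosing switches along $www\dots$ we can therefore imitate the powers of $Ge^Y$ for any small $Y\in\fn$. Thus the spectral radius has a local maximum at $G$, and this forces the ties. The matrices $Z$ can be arbitrarily small in some directions, so we measure them in norms built from the products themselves.

\section{Polynomial growth}

The next lemma is a weak form of a conjecture of Epperlein and Wirth \cite[Conjecture 3, L3]{EW}, which predicts the exponent $D-1$. Any exponent is enough for us. The use of a diagonal conjugation comes from Bochi \cite{Bo}.

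\begin{lem}\label{Lgrowth}
Let $\Sigma$ be a set of operators on a real normed space of dimension $D$, with norms at most $M$, where $M\geq1$, and with JSR at most $1$. Then every product of $t\ge1$ elements of $\Sigma$ has norm at most $(2Mt)^C$, where $C$ depends only on $D$.
\end{lem}

\begin{proof}
We use the following observation twice. Suppose all products of at most $t$ operators from some set have norm at most $\Gamma$, and change each operator by at most $1/(2t\Gamma)$. Expanding the new products bounds their norms by $\Gamma(1+1/(2t))^t\le2\Gamma$.

By John's theorem we may assume that the given norm is Euclidean. In some other norm all elements of $\Sigma$ have norm at most $1+1/t$ \cite{RS}. Hence there is a second Euclidean norm in which products of at most $t$ elements have norm at most $3\sqrt D$. Take a basis that is orthonormal for the first norm and orthogonal for the second, with lengths $\sigma_1\ge\dots\ge\sigma_D$ in the second. An element of $\Sigma$ has matrices $a$ and $b$ in the two resulting orthonormal bases, where
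$$
b_{ij}=a_{ij}\sigma_i/\sigma_j,\qquad |a_{ij}|\le M,\qquad |b_{ij}|\le3\sqrt D.
$$

Put $q=D^2+D+1$ and $R_0=C_DMt$, with $C_D$ large. One of the intervals $(R,R^q]$, where $R=R_0^{q^l}$ and $0\le l<D$, contains no ratio $\sigma_i/\sigma_{i+1}$. Split the indices into blocks at the ratios exceeding $R^q$.

The entries of $b$ below the diagonal blocks have modulus at most $MR^{-q}$. After deleting them, products of at most $t$ matrices are bounded by $6\sqrt D$. The same bound then holds for products of the block diagonal parts of the matrices $b$. So the corresponding products for the matrices $a$ are bounded by $6\sqrt DR^D$. Products of at most $t$ block lower triangular parts of the matrices $a$ are therefore bounded by
$$
D(tDM)^{D-1}(6\sqrt DR^D)^D\le R^{q-1}.
$$
The remaining entries of $a$ have modulus at most $3\sqrt DR^{-q}$. Restoring them gives the bound $2R^{q-1}$.
\end{proof}

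\section{Time scale}

If $\rho(\bA)=0$, all words are maximizing. Otherwise, scale the tuple so that $\rho(\bA)=1$ and regard its matrices as real matrices of size $2d$. Bring them to block triangular form with irreducible diagonal blocks, and keep a block in which $P(w)$ has spectral radius $1$. The products in this block are bounded \cite{Ba,Ju}. A word with spectral radius $1$ in this block is maximizing for $\bA$.

We pad with zeros, rename $2d$ as $d$ and apply John's theorem. It is now enough to consider \emph{normalized} tuples: real tuples with $\|P(z)\|\le\sqrt d$ for all $z$, in the Euclidean operator norm. The hypothesis $\rho(P(w))=1$ will not be used until Section \ref{Ssteer}.

Give $\wedge^j\R^d$ the norm $\sup_z\|\wedge^jP(z)\xi\|$, and let $\nu_j(z)$ be the operator norm of $\wedge^jP(z)$ in it. The function $\nu_j$ is submultiplicative, is at most $1$, and is within a factor $d^{d/2}$ of the Euclidean operator norm. For $1\le j\le d$, let $t_j\le\infty$ be the least length at which a uniformly random word has $\E\nu_j\le d^{-d}/8$. Put $t_0=\infty$, $\nu_{d+1}=0$ and $t_{d+1}=1$.

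We fix integers $1\ll K_1\ll K_2\ll K$, each large in terms of $d$, $m$ and the preceding ones. Let $T_0=\lfloor n^{K^{-d-1}}\rfloor$. One of the intervals $(T,T^K]$, where $T=T_0^{K^i}$ and $0\le i\le d$, contains none of $t_1,\dots,t_d$. Choose such a $T$ for each tuple, and let $r$ be the largest index with $t_r>T$. Then
\begin{equation}\label{Escale}
t_{r+1}\le T,\qquad t_r>T^K,\qquad T^K\le n.
\end{equation}
We put
$$
\delta=T^{-K_1},\qquad\kappa=T^{-K_2}.
$$

From now on $n$ is large in terms of all fixed parameters. Constants $C$, and those in $O(\cdot)$, depend only on $d$ and $m$. \emph{They do not depend on the tuple or on $K_1,K_2,K$.} We write $X\preceq Y$ for $X\le T^CY$. A quantity is \emph{negligible} if it is at most $e^{-T/C}$. It remains negligible after multiplication by a fixed power of $n$.

A word is \emph{good} if it is a concatenation of $T$ words with $\nu_{r+1}\le1/2$. It is \emph{very good} if it is a concatenation of $T$ good words. Both properties survive adding letters at either end. A word is \emph{moderate} if its length is at most $T^7$.

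\begin{lem}\label{Lgood}
Outside a fraction $e^{-T_0}$ of the words $w$ of length $n$, the following holds for all normalized tuples. Every factor of $www\dots$ of length $T^3$ has $\nu_{r+1}\le1/2$. In particular, factors of length $T^4$ are good and factors of length $T^5$ are very good.
\end{lem}

\begin{proof}
Fix a tuple. By Markov's inequality, a random word of length $T$ has $\|\wedge^{r+1}P\|\le d^{-d/2}/4$ with probability at least $1/2$. A given factor of length $T^3$ contains such a word except with probability $2^{-T^2}$. At length $T$ this norm is an $O(T)$-Lipschitz function of the normalized tuple, and the weaker bound $d^{-d/2}/2$ implies $\nu_{r+1}\le1/2$. So it suffices to take a union bound over the $n$ positions and, for each $T$ and $r$, over a net of $T^C$ tuples.
\end{proof}

The same estimate shows that, for a fixed tuple, a random word of length $T^5$ is very good with probability $1-o(1)$. If $w$ is as in the lemma and $r=0$, then $\rho(P(w))\le1/2$. We therefore consider only tuples with $r\ge1$.

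\section{Short words}

Fix a degree $p=p(d)$ large enough for the polynomials used below, all of which have degrees bounded in terms of $d$. A word is \emph{short} if its length is at most the constant $k_0=k_0(d)$ supplied by the next lemma. The empty word is short.

\begin{lem}\label{Lshort}
For every word $z$ there are real numbers $c_s$ with $\sum|c_s|\le(2+|z|)^C$ such that
\begin{equation}\label{Einterp}
F(P(z))=\sum_{s\ \mathrm{short}}c_sF(P(s))
\end{equation}
for all polynomials $F$ of degree at most $p$ in the entries of a $d\times d$ matrix. Suppose that $z$ is good, $|z|\le n$, and \eqref{Einterp} is required only for polynomials that vanish on all matrices of rank at most $r$. Then $\sum|c_s|$ can be made negligible.
\end{lem}

\begin{proof}
Consider the seminorm $\|F\|=\sup_z2^{-|z|}|F(P(z))|$ and factor out its kernel. The translations $F(R)\mapsto F(RA_i)$ have norm at most $2$ and generate a bounded semigroup. Lemma \ref{Lgrowth} gives $|F(P(z))|\le(2+|z|)^C\|F\|$. It follows that the supremum defining $\|F\|$ is attained at a length at most some $k_0(d)$. Hence $|F(P(z))|\le(2+|z|)^C\max_s|F(P(s))|$, and the Hahn--Banach theorem gives the coefficients.

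Now let $z=z_1\dots z_T$ with $\nu_{r+1}(z_i)\le1/2$, and put $\lambda=2^{-1/(r+1)}$. A product of $j$ matrices from the set $\{P(z_i)\}$ is within $O(\lambda^j)$ of a matrix of rank at most $r$. So the translations by the $P(z_i)$ have JSR at most $\lambda$ on the invariant subspace of polynomials vanishing in rank at most $r$. Their norms are at most $n^C$. We divide them by $\lambda$ and apply Lemma \ref{Lgrowth}. The translation by $P(z)$ has norm at most $\lambda^Tn^C$ on this subspace, and we conclude as before.
\end{proof}

The coefficients do not depend on $F$, so $F$ can be vector-valued. We need two further variants.

First, the lemma applies to polynomials $F(R,R')$ in two matrices. Its second part then holds for two good words if $F$ vanishes whenever \emph{both} ranks are at most $r$. To see this, let $\phi$ and $\phi'$ be the functionals given by the difference of the two sides of \eqref{Einterp} for these words. Applying $\phi$ in the variable $R$ gives a polynomial in $R'$ that vanishes in rank at most $r$. Thus $(\phi\otimes\phi')F=0$. Expanding and using the first part writes the value of $F$ as a combination of its values at short words, with negligible coefficients.

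Second, both parts apply to a rational function whose denominator has modulus between two positive constants at all the words involved. We just multiply the function by the square of its denominator. For the second part it is enough that the function vanish in rank at most $r$ wherever its denominator is nonzero.

\section{Frames}

Write $\tp R=R^{\otimes2r}$ and $a_z=\tp{P(z)}$. Let $\cA$ be the real algebra spanned by all $a_z$. We give it the norm whose unit ball is the convex hull of the elements $\pm a_s$ with $s$ short. By Lemma \ref{Lshort},
$$
\|a_z\|_\cA\le(2+|z|)^C,\qquad\|ab\|_\cA\le C\|a\|_\cA\|b\|_\cA.
$$
Let $\Pi=\mathrm{diag}(I_r,0)$ and $\pi=\tp\Pi$. Denote by $g(z)$ the upper left $r\times r$ block of $P(z)$.

\begin{lem}\label{Lflat}
After a change of basis with condition number $O(1)$, we have $\pi\in\cA$, $\|\pi\|_\cA\preceq1$ and
\begin{equation}\label{Eflat}
(\det g(z))^2=1+O(\delta^2)\quad\text{for all }|z|\le\kappa^{-2}.
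\end{equation}
Moreover, $\Pi$ commutes with $P(z_*)$ for a very good word $z_*$ of length $2T^4$.
\end{lem}

\begin{proof}
By \eqref{Escale} and submultiplicativity, $\E\nu_r\ge1-O(T^{2-K})$ at all lengths up to $3T^2$, while $\E\nu_{r+1}$ is negligible at length $T^2$. A random choice therefore gives words $\alpha,\beta$ of length $T^2$, with negligible $\nu_{r+1}$, such that
$$
\nu_r(\beta\alpha)\ge1/2,\qquad\nu_r(\alpha s\beta)\ge1-T^{3-K}\quad\text{for all short }s.
$$
Up to negligible errors, $\wedge^rP(\alpha)=\xi'\phi$ and $\wedge^rP(\beta)=\xi\phi'$ have rank one. We take the vector $\xi'$ and the covector $\phi'$ to have length $1$ in the norm defining $\nu_r$. Then
$$
|\phi\,(\wedge^rP(s))\,\xi|=1+O(T^{3-K}),\qquad|\phi'\xi'|\ge1/3.
$$
Hence $\wedge^rP(\beta\alpha)$ has a simple eigenvalue of modulus at least $1/4$, whose spectral projection is negligibly close to $\xi\phi/(\phi\xi)$. So $P(\beta\alpha)$ has $r$ eigenvalues with moduli in $[1/4,1]$, and the others are negligible. By the resolvent integral, the spectral projection for the first group has norm $O(1)$. Choose the basis so that it equals $\Pi$.

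We obtain $|\det g(s)|=|\tr(\wedge^r\Pi\,\wedge^rP(s))|=1+O(T^{3-K})$ for short $s$. Lemma \ref{Lshort}, applied to $(\det g)^2-1$, gives \eqref{Eflat} when $K$ is large.

The matrix $\pi$ is the spectral projection of $a_{\beta\alpha}$ for the eigenvalues of modulus at least $4^{-2r}$, and the other eigenvalues are negligible. By the resolvent integral and the Cayley--Hamilton theorem, $\pi$ is a polynomial in $a_{\beta\alpha}$ with bounded degree and coefficients. Finally, take $z_*=(\beta\alpha)^{T^2}$.
\end{proof}

Inside $\tp\cdot$ we extend smaller matrices by zeros to size $d\times d$. We call $R$ \emph{tame} if $\tp R\in\cA$ and $\|\tp R\|_\cA\preceq1$. A product of boundedly many tame matrices is tame. If an $r\times r$ matrix $g$ is tame and $\|g^{\pm1}\|=O(1)$, then $g^{-1}$ is tame, by the Cayley--Hamilton theorem for $g^{\otimes 2r}$.

A \emph{frame} is an $r\times d$ matrix $V=(I_r\ \ast)$, and a \emph{coframe} $\Xi$ is the transpose of a frame. Let $V^\circ=(I_r\ 0)$, let $\Xi^\circ$ be its transpose, and put $\omega^\circ=(V^\circ,\Xi^\circ)$. For $\omega=(V,\Xi)$ we write
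$$
V\cdot\alpha=(VP(\alpha)\Xi^\circ)^{-1}VP(\alpha),\qquad
\beta\cdot\Xi=P(\beta)\Xi\,(V^\circ P(\beta)\Xi)^{-1},
$$
and $\omega_{\alpha,\beta}=(V\cdot\alpha,\beta\cdot\Xi)$. Thus $(\omega_{\alpha,\beta})_{\alpha',\beta'}=\omega_{\alpha\alpha',\beta'\beta}$.

Let $\Omega$ be the set of pairs $(V,\Xi)$ with norms at most $C_0$ such that
$$
|\det(V'P(s)\Xi')^2-1|\le\delta
$$
for all short $s$, all $V'\in\{V,V^\circ\}$ and all $\Xi'\in\{\Xi,\Xi^\circ\}$. By Lemma \ref{Lshort}, these squared determinants are within $T^C\delta$ of $1$ for all words of length at most $4T^7$. This controls all the denominators in this section and the next. For a suitable constant $C_0$, \eqref{Eflat} shows that $\Omega$ contains the $\delta^2$-neighborhood of $\omega^\circ_{\alpha,\beta}$ for all moderate $\alpha,\beta$. Both components of $\omega^\circ_{\alpha,\beta}$ are tame.

A frame $V$ is \emph{admissible} if $\tp V\in\cA$ and, for some moderate $\alpha$,
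$$
\|V-V^\circ\cdot\alpha\|\le\delta^2,\qquad\|\tp V-\tp{V^\circ\cdot\alpha}\|_\cA\le1.
$$
Admissible coframes are defined in the same way. These conditions are closed, and a pair with admissible components lies in $\Omega$.

\begin{lem}\label{Lframes}
Let $\alpha$ be good and moderate. On first components of points of $\Omega$, the map $V\mapsto V\cdot\alpha$ has a negligible Lipschitz constant. For admissible $V,V'$, the norm $\|\tp{V\cdot\alpha}-\tp{V'\cdot\alpha}\|_\cA$ is negligible. The same holds for coframes.
\end{lem}

\begin{proof}
Both $V\cdot\alpha-V'\cdot\alpha$ and $\tp{V\cdot\alpha}-\tp{V'\cdot\alpha}$ are rational functions of $R=P(\alpha)$. They vanish when $R$ has rank $r$, because both frames then span the row space of $R$. At short words the first is $O(\|V-V'\|)$. For admissible $V,V'$, the second is a difference of two elements of $\cA$ of norm $\preceq1$ there. Apply the second part of Lemma \ref{Lshort}.
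\end{proof}

Taking $V'=V^\circ$, we see that good moderate words preserve admissibility. Also, a pair of such words maps all of $\Omega$ into a small ball contained in $\Omega$.

\section{Switches}

By the pigeonhole principle there are words $u\ne u'$ of the same length $k=\lceil C\log(1/\delta)\rceil$ such that
$$
\|a_u-a_{u'}\|_\cA\le\delta,\qquad\|P(u)-P(u')\|\le\delta.
$$
Since $K\gg K_1$, we have $k\le\log n$. A \emph{switch} replaces $u$ by $u'$ or $u'$ by $u$. To describe its effect, put
$$
h(V,\Xi)=VP(u')\Xi\,(VP(u)\Xi)^{-1},\qquad Z=\log h,
$$
and let $h_{\alpha,\beta}(\omega)=h(\omega_{\alpha,\beta})$ and $Z_{\alpha,\beta}(\omega)=Z(\omega_{\alpha,\beta})$. For $\omega\in\Omega$ and moderate words we have $h_{\alpha,\beta}(\omega)=I+O(\delta)$, so the logarithm is given by its series.

For $g=V^\circ R\Xi^\circ$, the operator $X\mapsto(\det g)\,gX\adj g$ on $\gl_r=\gl_r(\R)$ is a homogeneous polynomial of degree $2r$ in $R$. It is therefore of the form $\tau(\tp R)$ with $\tau$ linear. For invertible $g$ it equals $(\det g)^2\Ad g$. By linearity,
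$$
\tau(a\pi b)=\tau(a)\tau(b)\qquad(a,b\in\cA).
$$

Let $(V,\Xi)=\omega^\circ_{\alpha,\beta}$ with $\alpha,\beta$ moderate. Then
$$
\tp h-\pi=\tp V(a_{u'}-a_u)\tp\Xi\tp{(VP(u)\Xi)^{-1}}
$$
has norm $\preceq\delta$ in $\cA$. Taking the logarithm of $(\det h)^{-2}\tp h$ in the algebra $\pi\cA\pi$, we get
\begin{equation}\label{Ead}
\ad Z_{\alpha,\beta}(\omega^\circ)=\tau(b)\quad\text{with}\quad\|b\|_\cA\preceq\delta.
\end{equation}

Let $\omega=\omega^\circ_{\alpha_0,\beta_0}$ with $|\alpha_0|,|\beta_0|\le T^5$. Define $\cB(\omega)\subset\gl_r$ as the convex hull of the matrices
$$
\pm\tau(a_{s''})Z_{s,s'}(\omega),\qquad s''\text{ short},\quad|s|,|s'|\le k_1.
$$
The constant $k_1=k_1(d,m)\ge k_0$ is specified in the next proof. Elements of $\cB(\omega)$ have Euclidean norm $O(\delta)$. The multiplication rule for $\tau$, the tameness of $g(s'')^{\pm1}$ and \eqref{Ead} give
\begin{equation}\label{Ebox}
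\tau(b)\cB(\omega)\subset T^C\|b\|_\cA\,\cB(\omega),\qquad
[\cB(\omega),\cB(\omega)]\subset T^C\delta\,\cB(\omega).
\end{equation}
Let $|\cdot|_\omega$ be the gauge of $\cB(\omega)$, which is infinite outside its span.

We need a version of Lemma \ref{Lshort} for $Z$. Truncating the logarithm does not help, because $\cB(\omega)$ can be arbitrarily thin. We use instead that $h^{-1}dh$ is rational, together with a pumping argument as for finite automata.

\begin{lem}\label{Llog}
For every $\omega$ as above the following holds.
\begin{enumerate}
\item[(a)] If $|\alpha|,|\beta|\le3T^6$, then $|Z_{\alpha,\beta}(\omega)|_\omega\preceq1$.
\item[(b)] Let the words $\alpha_i,\beta_i$, $1\le i\le j$, have length at most $T^6$ and be very good for $i<j$. Then
$$
|Z_{\alpha_j\dots\alpha_1,\,\beta_1\dots\beta_j}(\omega)-Z_{\alpha_1,\beta_1}(\omega)|_\omega
$$
is negligible, uniformly in $j$.
\item[(c)] Fix lengths $|\alpha|,|\beta|\le T^6$ and $0<\varepsilon<1$. There is a deterministic automaton with at most $(T/\varepsilon)^C$ states that reads $\alpha$ forwards and then $\beta$ backwards, and whose final state determines $Z_{\alpha,\beta}(\omega)$ to within $\varepsilon$ in $|\cdot|_\omega$.
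\end{enumerate}
\end{lem}

\begin{proof}
Add to $\cB(\omega)$ a Euclidean ball of radius less than $\delta$. The bracket estimate in \eqref{Ebox} survives, and the gauge becomes a norm $|\cdot|$. Our bounds will not depend on the radius, so at the end we let it tend to zero. In (c) there are finitely many automata of the given size, and one of them serves along a sequence of radii.

The formula for the derivative of the exponential and the bracket estimate give
\begin{equation}\label{Edlog}
\tfrac12|dZ|\le|h^{-1}dh|\le2|dZ|\quad\text{as long as }|Z|\le\delta^{-1/2}.
\end{equation}
Consider continuous paths in $\Omega$ that are $C^1$ outside a finite set. Define the length of such a path as
$$
\int\max_{s,s'\ \mathrm{short}}|h_{s,s'}^{-1}\,dh_{s,s'}|,
$$
and let $\dist\le\infty$ be the resulting pseudometric on $\Omega$. It has three properties.

\smallskip
(i) \emph{If $\alpha,\beta$ are moderate and both $|Z_{\alpha,\beta}(\omega')|$ and $\dist(\omega',\omega'')$ are at most $\delta^{-1/3}$, then $|Z_{\alpha,\beta}(\omega')-Z_{\alpha,\beta}(\omega'')|\preceq\dist(\omega',\omega'')$.}

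At a fixed point and tangent vector, $h_{\alpha,\beta}^{-1}dh_{\alpha,\beta}$ is a rational function of $P(\alpha)$ and $P(\beta)$. By Lemma \ref{Lshort}, the integral of its norm along a path is at most $T^C$ times the length. Now use \eqref{Edlog}. By continuity, $|Z_{\alpha,\beta}|$ stays below $\delta^{-1/2}$ along a nearly shortest path.

\smallskip
(ii) \emph{If $\alpha,\beta$ are good and of length at most $T^6$, then $\omega'\mapsto\omega'_{\alpha,\beta}$ has a negligible Lipschitz constant for $\dist$. Any two points of its image are at finite distance.}

If we replace both $P(\alpha)$ and $P(\beta)$ by matrices of rank $r$, then $h_{\alpha,\beta}$ no longer depends on the point of $\Omega$, so the rational function from (i) vanishes. The first claim follows from the second part of Lemma \ref{Lshort} for the good words $\alpha s$ and $s'\beta$. The second holds because the image lies in a ball contained in $\Omega$.

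\smallskip
(iii) \emph{There is an integer $N_0=N_0(d,m)$ with the following property. If $\eta$ and all $|Y_{s,s'}|$ are at most $\delta^{-1/3}$, then the set}
\begin{equation}\label{Ecell}
\{\omega'\in\Omega:\ |Z_{s,s'}(\omega')-Y_{s,s'}|\le\eta\ \text{ for all short }s,s'\}
\end{equation}
\emph{is covered by $N_0$ sets of diameter at most $N_0\eta$.}

Choose coordinates on $\gl_r$ with $|X|_\infty\le|X|\le r^2|X|_\infty$, and enlarge \eqref{Ecell} by using $|\cdot|_\infty$. The enlarged sets belong to a single family definable in the o-minimal structure $\R_{\rm an}$, since the logarithm is used only on a fixed compact neighborhood of $I$. The parameters are $\delta$, $\eta$, the coordinate functionals, and the entries of $Y_{s,s'}$, $P(s)$, $P(u)$ and $P(u')$.

We use two standard facts \cite[Section 4]{DM}. Each member of a definable family is a union of boundedly many cells, and these are homeomorphic to open cubes or points by maps from a definable family. Each function of one variable in a definable family is $C^1$ and monotone on the intervals between boundedly many points. Join two points of a cell by the image of a segment. Along this path each coordinate of each $Z_{s,s'}$ has boundedly many intervals of monotonicity, so its variation is $O(\eta)$. By \eqref{Edlog} the path has length $O(\eta)$. This proves (iii).

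\smallskip
The number $N_0$ does not depend on $k_1$, and we put $k_1=k_0+N_0$.

To prove (a), suppose that $|\alpha|>k_1$. Apply to the frame of $\omega$ the prefixes of $\alpha$ of lengths $0,\dots,N_0$. The resulting $N_0+1$ points lie in the set \eqref{Ecell} with $Y=0$ and $\eta=1$, so two of them are within distance $N_0$. Delete from $\alpha$ the factor between these two prefixes. By (i), this changes $Z_{\alpha,\beta}(\omega)$ by at most $T^C$, provided the value for the shortened pair has norm at most $\delta^{-1/3}$. Suffixes of $\beta$ are treated in the same way. Induction on $|\alpha|+|\beta|$ gives the bound $1+(|\alpha|+|\beta|)T^C$, which also ensures the proviso.

To prove (b), let $\omega'$ be within distance $1$ of some $\omega_{\alpha',\beta'}$ with $|\alpha'|,|\beta'|\le T^6$. Let $\alpha,\beta$ be very good and of length at most $T^6$. Apply their good pieces, one pair at a time, to $\omega$ and to $\omega'$. This gives points $\omega_i$ and $\omega_i'$, $1\le i\le T$. By (a) and (i), all of them lie in a set \eqref{Ecell} with $Y=0$ and $\eta\preceq1$. Hence there are $i<l\le N_0^2+1$ with
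$$
\dist(\omega_i,\omega_l)\le N_0\eta,\qquad\dist(\omega'_i,\omega'_l)\le N_0\eta.
$$
The numbers $\Delta_i=\dist(\omega_i,\omega_i')$ are finite by (ii), and
$$
\Delta_l\le\tfrac12\Delta_i\le\tfrac12\Delta_l+N_0\eta.
$$
So $\Delta_l\preceq1$. By (ii), $\Delta_T=\dist(\omega_{\alpha,\beta},\omega'_{\alpha,\beta})$ is negligible. In particular, $\omega'_{\alpha,\beta}$ again satisfies the assumption made on $\omega'$. Start with $\omega'=\omega_{\alpha_j,\beta_j}$, iterate, and apply (i) at the end.

To prove (c), consider the pairs consisting of a prefix of $\alpha$ and a suffix of $\beta$ that can have been read after a given number of steps. By (a) and (iii), the corresponding points of $\Omega$ split into $(T/\eta)^C$ classes of diameter at most $\eta$, for any $0<\eta<1$. Take one representative pair from each class as a state. A transition adds the next letter and passes to the representative of the result. By (i), each such replacement changes the final value of $Z$ by at most $T^C\eta$. There are at most $2T^6$ steps, so it suffices to take $\eta$ equal to $\varepsilon$ divided by a fixed power of $T$.
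\end{proof}

Put $\cB=\cB(\omega^\circ)$ and let $\fn$ be its span. By \eqref{Ebox}, $\fn$ is a Lie algebra invariant under $\tau(\cA)$. We abbreviate $Z_{\alpha,\beta}(\omega^\circ)$ to $Z_{\alpha,\beta}$.

The pair $(z_*,z_*)$ fixes $\omega^\circ$. By Lemma \ref{Lframes}, its iterates take $\omega$ to $\omega^\circ$ in the limit, so $Z_{s,s'}=\lim_jZ_{z_*^js,\,s'z_*^j}(\omega)$. Parts (a) and (b) and \eqref{Ebox} now give
\begin{equation}\label{Ecompare}
\cB\subset T^C\cB(\omega^\circ_{\alpha_0,\beta_0})\qquad(|\alpha_0|,|\beta_0|\le T^5).
\end{equation}

\section{Random words}

In this section the tuple is fixed and $\fn\ne0$. Let $\cA$ act on linear maps $f:\cA\to\fn$ by $(bf)(a)=f(ab)$. Identify $X\in\fn$ with the map $a\mapsto\tau(a)X$. Then
$$
\pi bX=\tau(b)X,\qquad\pi X=X.
$$
Let $\cM$ be the module generated by $\fn$. Its dimension is $O(1)$, and $\pi\cM=\fn$. It is spanned by the vectors
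\begin{equation}\label{Egen}
a_{s''}Z_{s,s'},\qquad s''\text{ short},\quad|s|,|s'|\le k_1.
\end{equation}
Every element of $\cB$ is a combination of these vectors with coefficients $\preceq1$ in modulus.

For $x\in\cM^*$, let $[x]^2$ be the sum of the squares of its values on the vectors \eqref{Egen}. We write $xa$ for $x\circ a$. Then $[xa]\le C\|a\|_\cA[x]$. Define a Euclidean norm on $\cM^*$ by
\begin{equation}\label{Enorm}
|x|_\kappa^2=\kappa\sum_{t\ge0}(1-\kappa)^t\,\E_{|z|=t}[xa_z]^2.
\end{equation}
The same symbol denotes the dual norm on $\cM$ and the operator norms. Splitting off the first letter gives
\begin{equation}\label{Esuper}
|x|_\kappa^2=\kappa[x]^2+\frac{1-\kappa}m\sum_{i=1}^m|xa_i|_\kappa^2.
\end{equation}
Hence $|a_i|_\kappa\le\sqrt{2m}$, and so $|a|_\kappa\le C\|a\|_\cA$ for all $a\in\cA$. The Cayley--Hamilton theorem shows that, if $\|g^{\pm1}\|=O(1)$ and $\Ad g$ preserves $\fn$, then on $\fn$
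\begin{equation}\label{Einverse}
|\Ad g|_\kappa\preceq1\quad\text{implies}\quad|\Ad g^{-1}|_\kappa\preceq1.
\end{equation}

\begin{lem}\label{Ltail}
(a) Let $J$ be a positive integer. Except with probability $e^{-J}$, all prefixes $z$ of a random word of length $J/\kappa$ satisfy $|a_z|_\kappa\le(2J)^C$.

(b) The vectors \eqref{Egen}, and hence the elements of $\cB$, have $|\cdot|_\kappa\preceq1$.
\end{lem}

\begin{proof}
By \eqref{Esuper}, the squared Hilbert--Schmidt norm of $a_z$, multiplied by $(1-\kappa)^{|z|}$, is a supermartingale along a random word. With probability at least $1/2$, therefore, $|a_z|_\kappa$ stays below a constant $C_1$ for $1/\kappa$ steps.

Cut an infinite random word into pieces. End a piece when the norm of its product exceeds $C_1$ or its length reaches $1/\kappa$. The pieces are independent, all their prefixes have norm $O(1)$, and each has full length with probability at least $1/2$. So $16J$ pieces cover the first $J/\kappa$ letters, except with probability $e^{-J}$. Lemma \ref{Lgrowth} gives (a).

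Summing \eqref{Enorm} over an orthonormal basis of $\cM^*$ yields
$$
\kappa\sum_{t<1/\kappa}\E_{|z|=t}|a_zZ_{s,s'}|_\kappa^2=O(1).
$$
For each such $t$ we have $|a_z|_\kappa\le C_1$ with probability at least $1/2$. On $\fn$ the operator $\pi a_z$ equals $(\det g(z))^2\Ad g(z)$. On this event, \eqref{Eflat} and \eqref{Einverse} give $|Z_{s,s'}|_\kappa\preceq|a_zZ_{s,s'}|_\kappa$. This proves (b).
\end{proof}

A \emph{slot} is a word $\sigma$ of length $3T^5$. Fix a map from the words of some bounded length onto $\{0,\dots,2k_1\}^2$. Applied to the last letters of $\sigma$, it gives a pair $(i,j)$. We write the beginning of $\sigma$ as $\alpha v\beta$, where
$$
|\alpha|=T^5+i,\qquad|v|=k,\qquad|\beta|=T^5+j,
$$
and call $v$ the \emph{middle} of the slot. Put $y(\sigma)=a_\alpha Z_{\alpha,\beta}$ if $v=u$, put $y(\sigma)=-a_\alpha Z_{\alpha,\beta}$ if $v=u'$, and put $y(\sigma)=0$ otherwise. Lemmas \ref{Llog}(a) and \ref{Ltail}(b) give $|y(\sigma)|_\kappa\preceq1$.

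\begin{lem}\label{Lslot}
For $x\in\cM^*$ and a random slot, $\E\max\{xy(\sigma),0\}^2\succeq m^{-k}[x]^2$.
\end{lem}

\begin{proof}
The middles $u$ and $u'$ are equally likely, so the left side equals $m^{-k}\E(xa_\alpha Z_{\alpha,\beta})^2$.

Let $\alpha_0,\beta_0$ be very good words of length $T^5$. By \eqref{Ecompare}, each vector \eqref{Egen} is a sum of boundedly many terms $bZ_{\alpha_0s,s'\beta_0}$ with $\|b\|_\cA\preceq1$ and $|s|,|s'|\le k_1$. For $X\in\fn$ we have $X=\tp{g(\alpha_0s)^{-1}}a_{\alpha_0s}X$, and $g(\alpha_0s)^{-1}$ is tame. Hence each vector \eqref{Egen} is a combination, with coefficients $\preceq1$ in modulus, of the vectors
$$
a_{s''\alpha_0s}Z_{\alpha_0s,s'\beta_0},\qquad s''\text{ short}.
$$
Replace the first index of $Z$ here by $s''\alpha_0s$. By Lemma \ref{Llog}(b), the value of $x$ changes by a negligible multiple of $[x]$. Therefore
$$
[x]^2\preceq\sum_{s,s',s''}\bigl(xa_{s''\alpha_0s}Z_{s''\alpha_0s,\,s'\beta_0}\bigr)^2.
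$$
Average over random $\alpha_0,\beta_0$, which are both very good with probability at least $1/2$. For each triple $s,s',s''$, the law of $(s''\alpha_0s,s'\beta_0)$ is at most a constant times the law of $(\alpha,\beta)$ in a random slot.
\end{proof}

A \emph{run} is a concatenation of $1/\kappa$ slots. Put $\mu=m^{-k}/\kappa$. Since $K_2\gg K_1$, we have $\mu\ge1/\delta$.

\begin{lem}\label{Lrun}
There is $\Lambda_0=T^C$ such that, for every $x\in\cM^*$, a random run $\sigma_1\sigma_2\dots$ has both of the following properties with probability at least $1/\Lambda_0$. All its prefixes satisfy $|a_z|_\kappa\le\Lambda_0$. For at least $\mu/\Lambda_0$ indices $i$,
$$
xa_{\sigma_1\dots\sigma_{i-1}}y(\sigma_i)\ge|x|_\kappa/\Lambda_0.
$$
\end{lem}

\begin{proof}
We may take $|x|_\kappa=1$. Denote the left side by $\xi_i$. The terms of \eqref{Enorm} with $t\ge3T^5/\kappa$ have a negligible sum. Also $[xa_{zz'}]\preceq[xa_z]$ when $|z'|\le3T^5$. Lemma \ref{Lslot} thus gives
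$$
\E\sum_i\max\{\xi_i,0\}^2\succeq m^{-k}\sum_i\E[xa_{\sigma_1\dots\sigma_{i-1}}]^2\succeq\mu.
$$
By Lemma \ref{Ltail}(a) and Chernoff's inequality, outside an event of negligible probability all prefixes have norm $\preceq1$, all $|\xi_i|\preceq1$, and at most $3\mu$ of the $\xi_i$ are nonzero. The exceptional event contributes negligibly to the expectation, since the sum never exceeds $n^C$.

Let $N$ count the indices with $\xi_i\ge T^{-C_2}$, and put $N=0$ on the exceptional event. Off this event the sum is at most $T^CN+3\mu T^{-2C_2}$. For a large constant $C_2$ we get $\E N\succeq\mu$. Since $N\le3\mu$, the event $N\ge\E N/2$ has probability $\succeq1$.
\end{proof}

\section{Windows}

We now pass from one tuple to all tuples. For each tuple, fix the choices made so far and an orthonormal basis of $\cM$. None of these choices involves $w$.

For a given $T$, we divide the pairs consisting of a tuple with $\fn\ne0$ and a unit covector $x\in\cM^*$ into \emph{types}. Within a type we require that
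\begin{itemize}
\item $\dim\cM$, $u$ and $u'$ are the same;
\item $x$ and the matrices of $a_1,\dots,a_m$ on $\cM$ vary by at most $n^{-C_3}$, where $C_3$ is a large constant;
\item for each pair $\alpha,\beta$ occurring in a slot, the coordinate vector of $Z_{\alpha,\beta}$ varies by at most $\Lambda_0^{-2}/2$.
\end{itemize}
This can be done with at most $\exp(T^{C_4})$ types. Indeed, the first two conditions need only $n^C$ classes. By Lemmas \ref{Llog} and \ref{Ltail}(b), the third is ensured by specifying boundedly many automata with $T^C$ states, and a point of a grid of size $T^C$ for each final state.

Put $J=T^{C_4+1}\Lambda_0$, taking all exponents to be integers. Let $W=3T^5J/\kappa$ be the length of $J$ runs. Then $4W\le\kappa^{-2}\le n$. Cut $w$ into \emph{windows} of lengths between $W$ and $2W$, at positions depending only on $n$ and $T$. The first $W$ letters of each window are divided into runs and slots.

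\begin{lem}\label{Lwindow}
Outside a fraction $e^{-T_0}$ of the words $w$ of length $n$, the following holds for all normalized tuples with $r\ge1$. Some slot has middle $u$. If $\fn\ne0$, then in every window:
\begin{enumerate}
\item[(a)] all prefixes $z$ satisfy $|a_z|_\kappa\preceq1$;
\item[(b)] for every unit $x\in\cM^*$, at least $\mu/\Lambda_0$ slots $\sigma$ satisfy
$$
xa_zy(\sigma)\ge\frac1{2\Lambda_0}\min_{z'}|xa_{z'}|_\kappa-\frac1n.
$$
Here $z$ is the part of the window before $\sigma$, and $z'$ ranges over the prefixes of the window.
\end{enumerate}
\end{lem}

\begin{proof}
For a given $T$, all words of length $k$ occur as middles in the first run, except with probability $m^ke^{-\mu}$.

Fix a window and one representative of a type. Reveal the runs one by one. Apply Lemma \ref{Lrun} to each run with the covector $xa_{z'}$, where $z'$ is the part of the window already revealed. The probability that all $J$ runs fail is at most $\exp(-T^{C_4+1})$. By Lemma \ref{Ltail}(a), applied with $6T^5J$ in place of $J$, the same bound holds for the failure of (a). We take a union bound over the types, the windows and the $d+1$ values of $T$.

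Now pass from the representative to another member of its type. Changing the vectors $Z_{\alpha,\beta}$ costs at most half of the lower bound in the successful run, since the prefixes of that run have norm at most $\Lambda_0$. For both tuples, products of length at most $n$ have norm at most $n^C$. So changing $x$ and the $a_i$ adds errors at most $n^{C-C_3}$, and these total at most $1/n$ when $C_3$ is large.
\end{proof}

\section{Steering}\label{Ssteer}

Fix a word $w$ satisfying Lemmas \ref{Lgood} and \ref{Lwindow}, and a normalized tuple with $\rho(P(w))=1$. Extend $w$ periodically to a two-sided infinite word, together with its windows and slots. A \emph{variant} is obtained by making switches in the middles of finitely many slots at nonnegative positions.

In a variant $z$, every factor of length $4T^5$ contains an unchanged factor of length $T^5$, and so is very good. By Lemma \ref{Lframes}, the limits
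$$
\lim_{j\to\infty}V^\circ\cdot z_{[t-j,t)},\qquad\lim_{j\to\infty}z_{[t,t+j)}\cdot\Xi^\circ
$$
exist and are admissible. We call them the frame and the coframe of $z$ at $t$. For the periodic word itself we denote them by $V_t$ and $\Xi_t$. Define invertible $r\times r$ matrices $G_t$ by
$$
V_0P(w_{[0,t)})=G_tV_t,
$$
and put $G=G_n$. Then $G_{jn+t}=G^jG_t$. For $t_0\le t$ the matrix $g=G_{t_0}^{-1}G_t$ equals $V_{t_0}P(w_{[t_0,t)})\Xi^\circ$. Hence
\begin{equation}\label{Etransport}
(\det g)^2\Ad(g)X=\tp{V_{t_0}}\,a_{w_{[t_0,t)}}X\qquad(X\in\fn).
\end{equation}
In particular, all $\Ad G_t$ preserve $\fn$. If $t-t_0\le2W$, then \eqref{Eflat} and admissibility give $(\det g)^2=1+O(\delta^2)$ and $\|g^{\pm1}\|=O(1)$.

We claim that $\rho(G)=1$. Since $V_0P(w)=GV_0$, the eigenvalues of $G$ are among those of $P(w)$. Cut $w$ into $j$ good moderate words. Then $|\det G|\ge2^{-j}$ and $\nu_{r+1}(w)\le2^{-Tj}$. Each remaining eigenvalue $\lambda$ of $P(w)$ satisfies $|\lambda\det G|\le\nu_{r+1}(w)$, so $|\lambda|<1$. The claim follows.

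For a variant $z$ define a matrix $E$ by
\begin{equation}\label{Eerror}
V_0P(z_{[0,t)})\Xi_t=EG_tV_t\Xi_t,
\end{equation}
where $t$ is any position after the last switch. The matrix $E$ does not depend on $t$.

Let us make one more switch, in a later slot that begins with $\alpha v\beta$ and has its middle at $[t,t+k)$. Let $V'$ be the frame of $z$ at $t$. By \eqref{Eerror}, $V_0P(z_{[0,t)})=EG_tQV'$, where $Q=V_t\Xi_t(V'\Xi_t)^{-1}$. By the definition of $h$, the switch replaces $E$ by
\begin{equation}\label{Eswitch}
E\exp\bigl(\pm\Ad(G_tQ)Z(V',\Xi_{t+k})\bigr),
\end{equation}
with the plus sign for $v=u$ and the minus sign for $v=u'$.

Both $V'$ and $V_t$ are images of admissible frames under $\alpha$. By Lemma \ref{Lframes}, $Q-I$ is negligible, and
$$
\tp Q-\pi=(\tp{V_t}-\tp{V'})\tp{\Xi_t}\tp{(V'\Xi_t)^{-1}}
$$
is negligible in $\cA$. Passing to the limit in Lemma \ref{Llog}(b), we see that $Z(V',\Xi_{t+k})-Z_{\alpha,\beta}$ lies in a negligible multiple of $\cB$. In particular, the exponent in \eqref{Eswitch} lies in $\fn$. So for every variant, $E$ belongs to the connected Lie group $\mathcal N$ generated by $\exp\fn$.

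\begin{lem}\label{Lsteer}
For every integer $M\ge1$ and all sufficiently small $Y\in\fn$, the positive powers of $G^Me^Y$ are bounded.
\end{lem}

\begin{proof}
The powers $G^j=V_0P(w)^j\Xi^\circ$ are bounded, which settles the case $\fn=0$. Let $\fn\ne0$, and consider a window $[t_0,t_1)$. For its $i$th slot $\sigma_i$, with middle starting at $t$, put
$$
Y_i=\det(G_{t_0}^{-1}G_t)^{-2}\,\tp{V_{t_0}}a_zy(\sigma_i)\in\fn,
$$
where $z$ is the part of the window before $\sigma_i$. By \eqref{Etransport}, $Y_i=\pm\Ad(G_{t_0}^{-1}G_t)Z_{\alpha,\beta}$ if a switch is available in this slot, and $Y_i=0$ otherwise.

There is an integer $\Lambda=T^C$, the same for all windows, with these properties:
\begin{enumerate}
\item $|Y_i|_\kappa\le\Lambda$, and $|\Ad(G_{t_0}^{-1}G_t)^{\pm1}|_\kappa\le\Lambda$ on $\fn$ for $t_0\le t\le t_1$;
\item for each unit $\ell\in\fn^*$, at least $\mu/\Lambda$ indices satisfy $\ell(Y_i)\ge1/\Lambda$.
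\end{enumerate}
The first follows from Lemma \ref{Lwindow}(a), \eqref{Etransport} and \eqref{Einverse}. For the second, take $x=\ell\circ\tp{V_{t_0}}\in\cM^*$. Then $|x|_\kappa\preceq1$. Restricting $xa_{z'}$ to $\fn$ and using (1), we get $|xa_{z'}|_\kappa\succeq1$ for every prefix $z'$. Now apply Lemma \ref{Lwindow}(b) to $x/|x|_\kappa$.

By \eqref{Eswitch} and the estimates after it, a switch in the $i$th slot multiplies $EG_{t_0}$ on the right by $\exp Y_i'$, where $Y_i'\in\fn$ and $|Y_i'-Y_i|_\kappa$ is negligible. This holds whatever switches were made earlier.

By \eqref{Ead} and (1), $|\ad Y_i|_\kappa\preceq\delta$ on $\fn$. By (2), the convex hull of the $Y_i$ contains the ball of radius $1/\Lambda$ about zero. Hence
\begin{equation}\label{Ebracket}
|[X,X']|_\kappa\preceq\delta\,|X|_\kappa|X'|_\kappa\qquad(X,X'\in\fn).
\end{equation}
The exponent of $\Lambda$ does not depend on $K_1$. We may therefore assume that $\mu\ge1/\delta\ge\Lambda^5$.

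Let $X\in\fn$ and $|X|_\kappa\le\Lambda^3$. By (2), the support function of the convex set
$$
\Bigl\{\sum\theta_iY_i:\ 0\le\theta_i\le1,\ \sum\theta_i\le\Lambda^4\Bigr\}
$$
is at least $\Lambda^3$ at every unit covector. So this set contains $-X$. As in the Shapley--Folkman lemma, an extreme solution $(\theta_i)$ has at most $\dim\fn+1$ fractional coordinates. Make the available switches with $\theta_i=1$. There are at most $\Lambda^4$ of them. By \eqref{Ebracket}, the nonlinear terms of the Baker--Campbell--Hausdorff formula have total norm $\preceq\delta$, which is less than $1/2$. Thus
$$
e^X\prod_{\theta_i=1}e^{Y_i'}=e^{X'},\qquad|X'|_\kappa\le(d^2+2)\Lambda,
$$
where $Y_i'=0$ if no switch is available. Suppose that $EG_{t_0}=Fe^X$ before these switches, for some matrix $F$. After them we have
\begin{equation}\label{Estep}
EG_{t_1}=FG_{t_0}^{-1}G_{t_1}e^{X''},\qquad|X''|_\kappa\le(d^2+2)\Lambda^2.
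\end{equation}

Now let $|Y|_\kappa\le1$. Start with $F=I$ and $X=0$, and use \eqref{Estep} in one window after another. At each positive multiple of $Mn$, write $e^{X''}=e^Ye^X$ and include the factor $e^Y$ in $F$. By \eqref{Ebracket} we still have $|X|_\kappa\le\Lambda^3$, so the process continues indefinitely. At position $jMn$ it gives a word $z$ with
$$
V_0P(z)\Xi_0=(G^Me^Y)^je^{X}V_0\Xi_0,\qquad|X|_\kappa\le\Lambda^3.
$$
The left side is bounded, and $e^XV_0\Xi_0$ stays in a compact set of invertible matrices. The lemma follows.
\end{proof}

\section{Ties}

\begin{lem}\label{Ltie}
Let $H$ be a real invertible matrix with $\rho(H)=1$ such that $\Ad H$ preserves $\fn$. Suppose that the positive powers of $He^Y$ are bounded for every sufficiently small $Y\in\fn$. Then $\rho(HE)\ge1$ for all $E\in\mathcal N$.
\end{lem}

\begin{proof}
Write $\fn=\fn_0\oplus\fn_1$, where $\Ad H^{-1}-1$ is nilpotent on $\fn_0$ and invertible on $\fn_1$. Take a complex generalized eigenspace of $H$ for an eigenvalue of modulus $1$. Since $H$ has bounded powers, it acts there as a scalar. Every $Y\in\fn_0$ commutes with the semisimple part of $H$ and hence preserves this space. For small $Y$, both $He^Y$ and $He^{-Y}$ have bounded powers. So the eigenvalues of $He^Y$ on this space have modulus $1$.

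The map $(X,Y)\mapsto H^{-1}e^XHe^Ye^{-X}$ from $\fn_1\times\fn_0$ to $\mathcal N$ has differential $(\Ad H^{-1}-1)X+Y$ at zero, which is invertible. Thus for every $E$ near the identity of the Lie group $\mathcal N$, the real matrix $HE$ is conjugate to some $He^Y$ as above. It has eigenvalues $\lambda$ and $\bar\lambda$ with $\lambda\bar\lambda=1$, so
$$
\det(I-HE\otimes HE)=0.
$$
The left side is analytic on the connected group $\mathcal N$, and therefore vanishes on all of it. This gives $\rho(HE)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Lemmas \ref{Lgood} and \ref{Lwindow} exclude at most a fraction $2e^{-T_0}$ of the words. This is at most $\exp(-n^c)$ for $c=K^{-d-2}$ and large $n$. Let $w$ be any other word, and take a normalized tuple with $\rho(P(w))=1$. Then $r\ge1$. Obtain $w'$ from $w$ by replacing $u$ by $u'$ in the middle of one slot.

Let $z$ be a concatenation of $M\ge1$ words from $\{w,w'\}$. Every power $z^j$ is an initial segment of a variant, so
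$$
V_0P(z)^j\Xi_0=E_jG^{jM}V_0\Xi_0\quad\text{with }E_j\in\mathcal N.
$$
By Lemmas \ref{Lsteer} and \ref{Ltie} with $H=G^{jM}$, we have $\rho(E_jG^{jM})=\rho(G^{jM}E_j)\ge1$. Hence $P(z)^j$ does not tend to zero, and $\rho(P(z))=1$.
\end{proof}

\section{Forbidden patterns}

Vladimirov \cite{Vl} arrived at the density conjecture by asking for a \emph{forbidden pattern}, a word that is never a factor of a unique SMP. Our proof does not produce one. It needs switches to be available in every window of $w$, so it says nothing about a word with a long atypical stretch. For the same reason it does not show that the fraction of words that are not forbidden decays exponentially.

We have not estimated $c$ or the length from which Theorem \ref{T1} applies. This length must tend to infinity with $d$, since every primitive word is a unique SMP in some dimension.

\end{document}
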